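\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=black, urlcolor=black]{hyperref}

\title[A short proof of the centered Weingarten formulas]
{A short proof of the Weingarten formulas for centered random permutation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\Wg}{Wg}
\newcommand{\cWg}{\mathring{\Wg}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the main results of Collins and Nagatsu on products of $k$ centered entries of a uniform $N\times N$ permutation matrix, $N\ge k$. These are the Weingarten formula, its sign-respecting form, the sign of the Weingarten function for $k\ge2$, and the uniform estimate of the diagonal moment $a_k(N)$ for $N\gg k^3$. We work with the linear functional that sends $x^n$ to $(N-n)!/N!$. The sign-respecting formula then becomes the binomial theorem. The sign and the estimate follow from a single induction on the number of centered factors, with the total number of factors held fixed.
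\end{abstract}

\maketitle

\section{Introduction}

Centered entries of random permutation matrices arise when the moment method is applied to random regular graphs and random lifts. The arguments of Bordenave \cite{Bor20} and of Bordenave and Collins \cite{BC19} depend on the cancellation that occurs in the expectation of a product of such entries.

Weingarten calculus gives a way to organize this cancellation. For a compact matrix group, it writes the Haar integral of a product of entries as a sum of coefficients that do not depend on the indices. The indices only determine which coefficients occur. We refer to \cite{CMN22} for a survey and to \cite{BCS12} for the symmetric group $S_N$. Collins and Nagatsu \cite{CN26} developed this calculus for the integrals
\begin{equation*}
\int_{S_N}[g_{i_1j_1}]\cdots[g_{i_kj_k}]\,\dd g,
\qquad [g_{ij}]:=g_{ij}-\frac1N .
\end{equation*}
Their main result gives the centered Weingarten function explicitly and rewrites it, without cancellation, in terms of the diagonal moments $a_n(N)=\int_{S_N}[g_{11}]\cdots[g_{nn}]\,\dd g$ \cite[Theorems 3.1 and 3.6]{CN26}. Its applications rest on the positivity and the uniform asymptotics of these moments \cite[Proposition 3.3]{CN26}.

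We know of two approaches to these results. In \cite{CN26}, the sign-respecting formula is checked by rearranging a double sum and proving an alternating binomial identity. The estimate comes from a recursion in $n$ for $a_n(N)$, which is converted into two inhomogeneous recursions for the relative error. More recently, Cardin, Collins and Nagatsu \cite{CCN26} proved the sign and the estimates in the more general setting of centered monomials. They expand the coefficients as infinite series over monotone words of transpositions, classify the shortest admissible words, and bound the number of longer ones by counting marked subwords \cite[Theorem 3.1, Propositions 4.1 and 4.6]{CCN26}.

In this paper, we use instead the linear functional $L(x^n)=(N-n)!/N!$ and its values $b_{p,d}=L\bigl(x^{p-d}(x-1/N)^d\bigr)$. For $N\ge k$, the range in which the formulas of \cite{CN26} are defined, the proof has three steps.

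(1) The Weingarten formula (Theorem \ref{thm:formula}) follows from one M\"obius cancellation, with no prior use of the noncentered Weingarten formula.

(2) The Leibniz rule gives
\[
Nb_{p,d}=(p-d)\,b_{p,d-1}+(d-1)\,b_{p,d-2}.
\]
The expected main terms satisfy this recursion exactly when $d$ is odd, and up to a factor between $1$ and $1+p^2/N$ when $d$ is even. Positivity and a two-sided bound follow together (Proposition \ref{prop:bound}). In particular, for $k\ge2$ and $N>k^3$, the moment $a_k(N)$ equals its leading term up to a relative error of at most $k^3/(N-k^3)$ (Corollary \ref{cor:ak}).

(3) The sign-respecting formula (Theorem \ref{thm:positive}) is the binomial expansion of $x^{p-d}$ around $1/N$.

The theorems are those of \cite{CN26}; our contribution is the shorter argument, mainly steps (2) and (3). Step (1) condenses the computation in \cite{CN26}, and the idea of using a three-term recursion with nonnegative coefficients also comes from that paper. The numbers $b_{p,d}$ are the singleton case of the block coefficients of \cite{CCN26}. We do not treat the larger blocks considered there. Proving identities through a linear functional is Rota's method \cite{Rot64}, and our functional is a classical one in rook theory (Remark \ref{rem:gamma}).

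The plan is the following. Section \ref{sec:perm} fixes the notation and introduces $L$. Section \ref{sec:centered} carries out the three steps and completes the proof of the main results. Section \ref{sec:asymptotics} deduces the asymptotics of the centered Weingarten function, and Section \ref{sec:examples} contains two examples. No result of \cite{CN26} or \cite{CCN26} is used in the proofs.

\section{Permutation Matrices}\label{sec:perm}

\subsection{Notations}
We identify $g\in S_N$ with the matrix whose entry $g_{ij}$ is $1$ if $g(i)=j$ and $0$ otherwise, and write $\dd g$ for the uniform probability measure. We put $[k]=\{1,\dots,k\}$ and $(N)_n=N(N-1)\cdots(N-n+1)$, with $(N)_0=1$. For odd $n\ge 1$ we write $n!!=1\cdot3\cdots n$, and $(-1)!!=1$. Unless stated otherwise, $1\le k\le N$.

Let $\mathcal P(k)$ be the lattice of set partitions of $[k]$, in which $\pi\le\sigma$ means that $\pi$ refines $\sigma$. Its meet and join are $\wedge$ and $\vee$, and its least element is $0_k$. A partition $\pi$ has $\#\pi$ blocks, and $D(\pi)$ is the set of $l\in[k]$ such that $\{l\}$ is a block. For $\mathbf i\in[N]^k$, the partition $\Pi_{\mathbf i}$ consists of the nonempty level sets of $l\mapsto i_l$. We write $\delta$ for the Kronecker delta, and $\zeta(\pi,\sigma)$ for the indicator of $\pi\le\sigma$.

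We use two standard facts about the M\"obius function $\mu$ of $\mathcal P(k)$ \cite[Sections 3.7 and 3.10]{Sta97}. The first is its defining relation
\begin{equation}\label{eq:mobius}
\sum_{\sigma:\ \pi\le\sigma\le\alpha}\mu(\pi,\sigma)=\delta(\pi,\alpha).
\end{equation}
The second is its value. If $\pi\le\sigma$ and each block $B$ of $\sigma$ contains $\lambda_B$ blocks of $\pi$, then
\begin{equation}\label{eq:mobius-value}
\mu(\pi,\sigma)=(-1)^{\#\pi-\#\sigma}\prod_{B\in\sigma}(\lambda_B-1)!.
\end{equation}

\subsection{A linear functional for Random Permutation Matrices}
Define a linear functional $L$ on real polynomials in $x$ of degree at most $N$ by
\[
L(x^n)=\frac1{(N)_n}\quad(0\le n\le N),
\qquad\text{and put}\qquad y=x-\frac1N.
\]
The conditions $g(i_l)=j_l$, $l\in[k]$, are compatible exactly when $\Pi_{\mathbf i}=\Pi_{\mathbf j}$. In that case $(N-\#\Pi_{\mathbf i})!$ permutations satisfy them. Hence
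\begin{equation}\label{eq:count}
\int_{S_N}g_{i_1j_1}\cdots g_{i_kj_k}\,\dd g
=\delta(\Pi_{\mathbf i},\Pi_{\mathbf j})\,L(x^{\#\Pi_{\mathbf i}}).
\end{equation}
The next identity accounts for the cancellation caused by centering.

\begin{lemma}\label{lem:parts}
For every polynomial $f$ of degree less than $N$,
\[
N\,L(yf)=L(x^2f').
\]
\end{lemma}

\begin{proof}
By linearity we may take $f=x^n$. The identity then reads
\[
\frac{N}{(N)_{n+1}}-\frac1{(N)_n}=\frac n{(N)_{n+1}},
\]
which holds because $(N)_{n+1}=(N-n)(N)_n$.
\end{proof}

\begin{remark}\label{rem:gamma}
One has $L(f)=\frac1{N!}\int_0^\infty f(1/t)\,t^Ne^{-t}\,\dd t$. This is the integral used by Joni and Rota \cite{JR80} and Godsil \cite{God81} to count permutations with restricted positions. Lemma \ref{lem:parts} is the classical Pearson--Stein integration by parts formula for the inverse gamma distribution. We will not need this interpretation.
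\end{remark}

\section{Centered Permutation Matrices}\label{sec:centered}

\subsection{The Weingarten formula for Centered Random Permutation Matrices}
For $0\le d\le p\le N$, put
\begin{equation}\label{eq:b}
b_{p,d}:=L(x^{p-d}y^d)=\sum_{i=0}^d\binom di\frac{(-N)^{-i}}{(N)_{p-i}}.
\end{equation}
For $\sigma,\tau\in\mathcal P(k)$, the centered Weingarten function is
\begin{equation}\label{eq:wg}
\cWg_k(\sigma,\tau,N):=\sum_{\pi\le\sigma\wedge\tau}\mu(\pi,\sigma)\mu(\pi,\tau)\,b_{\#\pi,d},
\qquad d=|D(\sigma\vee\tau)|.
\end{equation}
Here $d\le\#\pi$, since each singleton of $\sigma\vee\tau$ is a block of $\pi$. Substituting \eqref{eq:b} into \eqref{eq:wg} gives the expression in \cite[Theorem 3.1]{CN26}.

\begin{theorem}\label{thm:formula}
For $1\le k\le N$ and all $\mathbf i,\mathbf j\in[N]^k$,
\begin{equation}\label{eq:formula}
\int_{S_N}[g_{i_1j_1}]\cdots[g_{i_kj_k}]\,\dd g
=\sum_{\sigma,\tau\in\mathcal P(k)}\cWg_k(\sigma,\tau,N)\,
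\zeta(\sigma,\Pi_{\mathbf i})\zeta(\tau,\Pi_{\mathbf j}).
\end{equation}
\end{theorem}

\begin{proof}
For $A\subseteq[k]$, let $\alpha_A$ and $\beta_A$ be obtained from $\Pi_{\mathbf i}$ and $\Pi_{\mathbf j}$ by splitting off each element of $A$ as a singleton. The three conditions $\sigma\le\Pi_{\mathbf i}$, $\tau\le\Pi_{\mathbf j}$, $A\subseteq D(\sigma\vee\tau)$ together say exactly that $\sigma\le\alpha_A$ and $\tau\le\beta_A$. Since
\[
b_{\#\pi,d}=\sum_{A\subseteq D(\sigma\vee\tau)}(-N)^{-|A|}L(x^{\#\pi-|A|}),
\]
the right-hand side of \eqref{eq:formula} equals
\[
\sum_{A\subseteq[k]}(-N)^{-|A|}\sum_{\pi\le\alpha_A\wedge\beta_A}L(x^{\#\pi-|A|})
\sum_{\sigma:\,\pi\le\sigma\le\alpha_A}\mu(\pi,\sigma)
\sum_{\tau:\,\pi\le\tau\le\beta_A}\mu(\pi,\tau).
\]
By \eqref{eq:mobius}, the sum over $\pi$ is $\delta(\alpha_A,\beta_A)L(x^{\#\alpha_A-|A|})$. By \eqref{eq:count}, applied to the indices outside $A$, this is $\int_{S_N}\prod_{l\notin A}g_{i_lj_l}\,\dd g$; both quantities are $1$ if $A=[k]$. Summing over $A$ gives the integral of $\prod_{l=1}^k(g_{i_lj_l}-1/N)$.
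\end{proof}

\subsection{A bound for the coefficients of the Weingarten function}
We now determine the sign and the size of the alternating sum \eqref{eq:b}. For $0\le d\le p\le N$, set
\[
c_{p,d}:=\begin{cases}
(d-1)!!&\text{if $d$ is even},\\[2pt]
\bigl(p-\frac{d+2}3\bigr)\,d!!&\text{if $d$ is odd},
\end{cases}
\qquad
\tilde b_{p,d}:=\frac{c_{p,d}}{(N)_p\,N^{\lceil d/2\rceil}}.
\]
Since $p-\frac{d+2}3\ge\frac23(p-1)$, these numbers are positive, except that they vanish for $p=d=1$.

\begin{proposition}\label{prop:bound}
For all $0\le d\le p\le N$,
\begin{equation}\label{eq:bound}
\tilde b_{p,d}\ \le\ b_{p,d}\ \le\ \Bigl(1+\frac{p^2}N\Bigr)^{\lfloor d/2\rfloor}\,\tilde b_{p,d}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $p$ and omit it from the subscripts. For $1\le d\le p$, Lemma \ref{lem:parts} with $f=x^{p-d}y^{d-1}$ gives
\begin{equation}\label{eq:recursion}
Nb_d=(p-d)\,b_{d-1}+(d-1)\,b_{d-2},
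\end{equation}
where the last term is absent if $d=1$. Thus $b_0=1/(N)_p$ and $b_1=(p-1)b_0/N$, so that $b_d=\tilde b_d$ for $d\le1$. For $2\le d\le p$, we have
\begin{equation}\label{eq:approx}
(p-d)\,\tilde b_{d-1}+(d-1)\,\tilde b_{d-2}=
\begin{cases}
N\tilde b_d&\text{if $d$ is odd},\\[2pt]
\bigl(N+(p-d)(p-\frac{d+1}3)\bigr)\tilde b_d&\text{if $d$ is even}.
\end{cases}
\end{equation}
Indeed, the odd case is the identity $(p-d)+(d-1)(p-\frac d3)=d\,(p-\frac{d+2}3)$. In the even case, $\tilde b_{d-1}=(p-\frac{d+1}3)\tilde b_d$ and $(d-1)\tilde b_{d-2}=N\tilde b_d$.

Now argue by induction on $d$. The coefficients in \eqref{eq:recursion} are nonnegative, so we may insert the bounds for $b_{d-1}$ and $b_{d-2}$ and apply \eqref{eq:approx}. As $0\le(p-d)(p-\frac{d+1}3)\le p^2$, the lower bound is preserved at every step. The upper bound acquires a factor of at most $1+p^2/N$ when $d$ is even, and no factor when $d$ is odd.
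\end{proof}

We apply this to the diagonal moments. Expanding the product and using \eqref{eq:count}, we find, for $0\le n\le N$,
\begin{equation}\label{eq:a}
a_n(N):=\int_{S_N}[g_{11}]\cdots[g_{nn}]\,\dd g
=\sum_{l=0}^n\binom nl\frac{(-N)^{-(n-l)}}{(N)_l}=L(y^n).
\end{equation}
Thus $a_k(N)=b_{k,k}=\cWg_k(0_k,0_k,N)$. Its leading term will be
\[
\tilde a_k(N):=c_{k,k}N^{-k-\lceil k/2\rceil}=
\begin{cases}
(2m-1)!!\,N^{-3m}&\text{if }k=2m,\\[2pt]
\frac{4m}3(2m+1)!!\,N^{-3m-2}&\text{if }k=2m+1.
\end{cases}
\]

\begin{corollary}\label{cor:ak}
For $0\le d\le p\le N$, we have $b_{p,d}>0$, except that $b_{1,1}=0$, and
\begin{equation}\label{eq:relative}
\Bigl(1-\frac{(d+1)p^2}{2N}\Bigr)b_{p,d}\ \le\ c_{p,d}N^{-p-\lceil d/2\rceil}\ \le\ b_{p,d}.
\end{equation}
In particular, $a_0(N)=1$, $a_1(N)=\tilde a_1(N)=0$, and $a_k(N)>0$ for $2\le k\le N$. If $k\ge2$ and $N>k^3$, then
\begin{equation}\label{eq:ak}
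0\le\frac{a_k(N)}{\tilde a_k(N)}-1\le\frac{k^3}{N-k^3}.
\end{equation}
\end{corollary}

\begin{proof}
The signs are read off from \eqref{eq:bound}. The inequality $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$ gives
\[
\frac{(N)_p}{N^p}\Bigl(1+\frac{p^2}N\Bigr)^{-\lfloor d/2\rfloor}
\ge1-\frac{p^2}{2N}-\frac{dp^2}{2N}.
\]
Together with $(N)_p\le N^p$, this turns \eqref{eq:bound} into \eqref{eq:relative}. For \eqref{eq:ak}, take $p=d=k$ and use $(k+1)k^2\le2k^3$.
\end{proof}

Equation \eqref{eq:a} and Corollary \ref{cor:ak} contain \cite[Proposition 3.3]{CN26}, including the bound $2k^3/N$ for $N>2k^3$ obtained in its proof. Inequality \eqref{eq:relative} also gives the singleton case of \cite[Corollary 4.7]{CCN26}, with the constant $48$ replaced by $1$.

\begin{remark}
In terms of Kummer's function $M$, understood as a terminating series,
\[
b_{p,d}=\frac{(-N)^{-d}}{(N)_{p-d}}\,M(-d,\,p-d-N,\,-N).
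\]
The case $p=d$ is observed in \cite[Remark 3.5]{CN26}. As an identity, \eqref{eq:recursion} is therefore a classical contiguous relation. It shifts the first two parameters of $M$ together, whereas the recursion used in \cite{CN26} shifts only the first.
\end{remark}

\subsection{The sign-respecting form of the Weingarten function}
It remains to express $\cWg_k$ through the nonnegative numbers $a_n(N)$. The following is \cite[Theorem 3.6]{CN26}.

\begin{theorem}\label{thm:positive}
Let $1\le k\le N$, $\sigma,\tau\in\mathcal P(k)$ and $d=|D(\sigma\vee\tau)|$. Then
\[
\cWg_k(\sigma,\tau,N)=\sum_{j=\#(\sigma\wedge\tau)}^k
\Biggl(\sum_{\substack{\pi\le\sigma\wedge\tau\\ \#\pi=j}}\mu(\pi,\sigma)\mu(\pi,\tau)\Biggr)
\sum_{i=0}^{j-d}\binom{j-d}iN^{-i}a_{j-i}(N).
\]
\end{theorem}

\begin{proof}
Apply $L$ to
\[
x^{j-d}y^d=\Bigl(y+\frac1N\Bigr)^{j-d}y^d=\sum_{i=0}^{j-d}\binom{j-d}iN^{-i}y^{j-i}.
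\]
By \eqref{eq:a}, this shows that the sum over $i$ in the statement is $b_{j,d}$. The formula is then \eqref{eq:wg}.
\end{proof}

\begin{corollary}\label{cor:sign}
For $2\le k\le N$ and $\sigma,\tau\in\mathcal P(k)$,
\[
(-1)^{\#\sigma+\#\tau}\,\cWg_k(\sigma,\tau,N)>0.
\]
For $k=1$, the function is zero.
\end{corollary}

\begin{proof}
By \eqref{eq:mobius-value}, every product $\mu(\pi,\sigma)\mu(\pi,\tau)$ in \eqref{eq:wg} has sign $(-1)^{\#\sigma+\#\tau}$. By Corollary \ref{cor:ak}, $b_{\#\pi,d}$ is positive unless $\#\pi=d=1$, in which case it vanishes. That case occurs exactly when $k=1$.
\end{proof}

\begin{remark}
For $N<k$, the expression \eqref{eq:wg} involves a division by $(N)_k=0$. Theorems \ref{thm:formula} and \ref{thm:positive} remain true in this range, with the same proofs, if one sets $L(x^n)=0$ for $n>N$ and takes $b_{p,d}=L(x^{p-d}y^d)$ and $a_n(N)=L(y^n)$ as definitions. We make no claim about signs under this convention.
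\end{remark}

\section{Asymptotics of the centered Weingarten Function}\label{sec:asymptotics}

The term $\pi=\sigma\wedge\tau$ dominates \eqref{eq:wg}, whatever the parity of $d$. This gives the three cases of \cite[Proposition 4.1]{CN26} at once, with the uniformity stated in \cite[Remark 4.3]{CN26}.

\begin{proposition}\label{prop:leading}
Let $k\ge2$, $N\ge2k^3$ and $\sigma,\tau\in\mathcal P(k)$. Put $\rho=\sigma\wedge\tau$, $p=\#\rho$ and $d=|D(\sigma\vee\tau)|$. Then
\[
\cWg_k(\sigma,\tau,N)=\mu(\rho,\sigma)\mu(\rho,\tau)\,c_{p,d}\,
N^{-p-\lceil d/2\rceil}\bigl(1+O(k^3/N)\bigr),
\]
where the implied constant depends only on $k-p$.
\end{proposition}

\begin{proof}
By \eqref{eq:relative}, the term $\pi=\rho$ of \eqref{eq:wg} has the stated form. The blocks of $\rho$ that are not singletons contain at most $2(k-p)$ points, so the number of other terms is bounded in terms of $k-p$.

Consider one of them, with $\#\pi=p+s$ and $1\le s\le k-p$. By \eqref{eq:mobius-value}, $|\mu(\pi,\sigma)|\le k^s|\mu(\rho,\sigma)|$, and likewise for $\tau$. Also $c_{p+s,d}\le(1+\frac32s)c_{p,d}$. This is trivial for even $d$, and for odd $d$ it holds because $p\ge2$ and hence $c_{p,d}\ge\frac23d!!$. Finally, \eqref{eq:relative} gives $b_{p+s,d}\le2c_{p+s,d}N^{-p-s-\lceil d/2\rceil}$. The ratio of this term to the main term is therefore at most $(2+3s)(k^2/N)^s\le(2+3s)k^2/N$.
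\end{proof}

The dependence on $k-p$ cannot be removed, as shown in \cite[Section 6]{CN26}. There is, however, a comparison valid for all $\sigma,\tau$ with the noncentered Weingarten function
\[
\Wg_k(\sigma,\tau,N):=\sum_{\pi\le\sigma\wedge\tau}\frac{\mu(\pi,\sigma)\mu(\pi,\tau)}{(N)_{\#\pi}}.
\]
It makes \cite[Corollary 4.2]{CN26} explicit. An upper bound for the same ratio, under the assumption $k(k-1)<2N$, appears in \cite[Corollary 4.5]{CCN26}.

\begin{corollary}
Let $1\le k\le N$, $\sigma,\tau\in\mathcal P(k)$, $p=\#(\sigma\wedge\tau)$ and $d=|D(\sigma\vee\tau)|$. Then
\[
c_{p,d}\ \le\ N^{\lceil d/2\rceil}\,\frac{\cWg_k(\sigma,\tau,N)}{\Wg_k(\sigma,\tau,N)}
\ \le\ c_{k,d}\Bigl(1+\frac{k^2}N\Bigr)^{\lfloor d/2\rfloor}.
\]
\end{corollary}

\begin{proof}
The terms of $\Wg_k(\sigma,\tau,N)$ are nonzero and have a common sign. Hence $\cWg_k/\Wg_k$ is a convex combination of the numbers $(N)_j\,b_{j,d}$ with $p\le j\le k$. Apply \eqref{eq:bound}, noting that $c_{j,d}$ is nondecreasing in $j$.
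\end{proof}

\section{Computing centered moments from the recursion: examples}\label{sec:examples}

We end with two uses of \eqref{eq:recursion}. The first is an exact computation.

\begin{example}
For $p=4$, the numbers $u_d=(N)_4N^db_{4,d}$ satisfy $u_0=1$ and $u_d=(4-d)u_{d-1}+(d-1)Nu_{d-2}$. Thus
\[
u_1=3,\qquad u_2=N+6,\qquad u_3=7N+6,\qquad u_4=3N(N+6),
\]
and, for $N\ge4$,
\[
a_4(N)=\frac{3(N+6)}{N^4(N-1)(N-2)(N-3)}.
\]
\end{example}

The second concerns the scale $k^3$ in \eqref{eq:ak}. Its optimality was asked about in \cite[Remark 3.4]{CN26} and established in \cite[Theorem C]{CCN26}, where the limiting ratios are also computed. For even $k$, optimality can be seen directly.

\begin{example}
Let $p=k$ be even, $2\le k\le N$, and put $r_d=b_{k,d}/\tilde b_{k,d}\ge1$. For even $d$ with $2\le d\le k$, dividing \eqref{eq:recursion} by $N\tilde b_{k,d}$ gives
\[
r_d=r_{d-2}+\frac{(k-d)(k-\frac{d+1}3)}N\,r_{d-1}\ \ge\ r_{d-2}+\frac{(k-d)^2}N.
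\]
Since $0^2+2^2+\dots+(k-2)^2=\binom k3$, we obtain
\[
\frac{a_k(N)}{\tilde a_k(N)}\ge r_k\ge1+\frac1N\binom k3.
\]
So, for even $k$ and $N\to\infty$, the ratio can tend to $1$ only if $k^3/N\to0$.
\end{example}

\end{document}
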